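# Learning Linear Systems of Unbounded Order and Memory with Underdetermined Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately the leading Markov parameters of a linear system can be estimated from one trajectory started at rest, with no assumption on its order, its poles, or the decay of its impulse response. Suppose that $p$ white Gaussian inputs are applied for $N$ steps, and that the inputs and the noise contribute standard deviations at most $R$ and $\sigma\le R$ to the output. The minimax error is then $\sigma^{1/p}R^{1-1/p}N^{-1/2}+RN^{-p/(2p-2)}$, where the second term is absent for $p=1$. No adaptive choice of inputs improves the first term. In particular, all systems with bounded impulse response can be learned at rate $N^{-1/(2p)}$, although their outputs may be essentially unpredictable. Impulse responses growing like $t^\beta$ can be learned if $\beta<1/(2p-2)$. If $\beta>1/(2p-2)$, they cannot be learned from white inputs, even without noise.

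## 1 Introduction

A linear time-invariant (LTI) system with long memory keeps responding to inputs from the distant past. To a learner who wants the effect of recent inputs, this response acts as noise, and its variance may grow throughout the experiment. Simchowitz, Boczar and Recht (2019) showed that it makes ordinary least squares inconsistent for marginally stable systems. They restored consistency by *prefiltering*, which predicts the unwanted response from past outputs and subtracts it. They also asked whether the decay of correlations is the right measure of how hard a system is to learn.

Their guarantees, and the polynomial bounds of Bakshi et al. (2023), replace decay by algebraic structure: the outputs must nearly satisfy a recurrence much shorter than the trajectory. Guarantees for systems of unrestricted order assume stability instead (Goldenshluger, 1998; Sarkar et al., 2019). One might expect some such restriction to be necessary. Without it, $N$ outputs give $N$ equations for $Np$ unknown coefficients, and the long-term response cannot be predicted.

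We show that neither restriction is needed, and we find the optimal rate in their absence. The rate depends on the strength of the memory only through the output variance, with an exponent set by the number of inputs. To our knowledge, this is the first consistency result for the class of all bounded impulse responses.

### 1.1 Problem Statement

We observe inputs $u_t\in\mathbb R^p$ and scalar outputs

$$y_t=\sum_{s=0}^t g_su_{t-s}+\sum_{s=0}^t h_s\mathbf w_{t-s},\qquad 0\le t<N. \tag{1.1}$$

The row vectors $g_s$ and $h_s$ are unknown. The noise vectors $\mathbf w_t$ have any dimension and are independent of the inputs. They are centered and uncorrelated, with identity covariance. Unless stated otherwise, the inputs are *white*, meaning i.i.d. $\mathcal N(0,I_p)$. Systems with several outputs can be treated one output at a time.

The goal is to estimate the first $T$ Markov parameters $G_\star=[g_0\mid\cdots\mid g_{T-1}]$ uniformly over the class

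$$\mathcal S(R,\sigma)=\Big\{(g,h):\ \sum_{t<N}|g_t|^2\le R^2,\quad \sum_{t<N}|h_t|^2\le\sigma^2\Big\},\qquad 0<\sigma\le R.$$

Thus $R^2$ and $\sigma^2$ bound the variances of the two sums in (1.1). A state-space model of any dimension with zero initial state has this form, with $g_0=D_\star$ and $g_t=C_\star A_\star^{t-1}B_\star$. Its process and sensor noise are collected in $h$.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The constants $c,C$, and those hidden by $\lesssim$, depend only on $p$ and the failure probability $\delta$. We write

$$\Lambda=\log(2NR/\sigma),\qquad a=\frac1{2(p-1)}\quad(p\ge2).$$

### 1.2 Underdetermined Least Squares

We regress on all $N$ lags at once. Stack the impulse response as $g\in\mathbb R^{Np}$. Write the first sum in (1.1) as $\mathbf Ug$, where $\mathbf U\in\mathbb R^{N\times Np}$ is block lower-triangular and Toeplitz. Let $\mathsf P$ select the first $Tp$ coordinates, and let $Z$ be the $N\times N$ down-shift. If $h$ is the matrix with rows $h_t$, the noise has covariance $\mathcal V(hh^\top)$, where

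$$\mathcal V(\Xi)=\sum_{s<N}Z^s\,\Xi\,(Z^s)^\top .$$

Let $e_0$ be the first coordinate vector of $\mathbb R^N$. Our regularizers $\theta=(\Gamma,\Xi)$ range over the compact convex set

$$\mathcal C=\{\Gamma\succeq0,\ \operatorname{tr}\Gamma\le R^2,\quad \Xi\succeq\sigma^2e_0e_0^\top,\ \operatorname{tr}\Xi\le2\sigma^2\}.$$

For a linear estimator $\mathbf Ay$, define

$$\mathsf{Risk}(\mathbf A,\theta)=\operatorname{tr}\big[(\mathbf{AU}-\mathsf P)\Gamma(\mathbf{AU}-\mathsf P)^\top+\mathbf A\mathcal V(\Xi)\mathbf A^\top\big].$$

This is minimized by the generalized ridge matrix $\mathbf A_\theta=\mathsf P\Gamma\mathbf U^\top(\mathbf U\Gamma\mathbf U^\top+\mathcal V(\Xi))^{-1}$. We denote the minimum by $\mathsf B(\theta)$. Given a tolerance $\varepsilon$, our estimator is

$$\theta_\star\in\arg\max_{\theta\in\mathcal C}\ \mathbb E_u\left[\frac{\mathsf B(\theta)}{\mathsf B(\theta)+\varepsilon^2}\right],\qquad \widehat G=\mathbf A_{\theta_\star}y. \tag{1.2}$$

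The first step is a concave maximization that does not involve the data. The second is one linear solve.

**Theorem 1.1 (Minimax Rate, Informal).** *For fixed $T$, and up to powers of $\Lambda$, the minimax error over $\mathcal S(R,\sigma)$ is*

$$\frac{\sigma^{1/p}R^{1-1/p}}{\sqrt N}+\frac{R}{N^{p/(2p-2)}},$$

*with the second term omitted when $p=1$. The estimator (1.2) attains it.*

For comparison, treating the long lags as noise gives error of order $R/\sqrt N$.

### 1.3 Organization

Section 2 states the rates and their consequences. Section 3 presents two inequalities about convolution with white noise, from which Section 4 derives the upper bound. Section 5 discusses related work. Appendices A–C prove the two inequalities, and Appendix D proves the lower bounds.

## 2 Rates for Learning Arbitrary LTI Systems

**Theorem 2.1 (Upper Bound).** *Fix $p\ge1$ and $\delta\in(0,1)$. Suppose that $N\ge CT^{10}\Lambda$, and set*

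$$\varepsilon=\begin{cases}C\sigma\sqrt{T\Lambda/N},&p=1,\\[4pt] C\Lambda^C\sqrt T\left(\dfrac{\sigma^{1/p}R^{1-1/p}}{\sqrt N}+\dfrac{T^5R}{N^{p/(2p-2)}}\right),&p\ge2.\end{cases}$$

*For every system in $\mathcal S(R,\sigma)$, the estimator (1.2) satisfies $|\widehat G-G_\star|\lesssim\varepsilon$ with probability at least $1-\delta$.*

When $p\ge2$ and the noise is smaller than $R/N$, or absent, we apply the theorem with $\sigma=R/N$. The second term then dominates.

The matching lower bound needs only i.i.d. $\mathcal N(0,\sigma^2)$ sensor noise. Call an input policy *admissible* if it chooses each $u_t$ from the past data, possibly at random, and satisfies $\mathbb E\sum_t|u_t|^2\le Np$ under every system.

**Theorem 2.2 (Lower Bound).** *Let $T<N$. In each case below, for every estimator there is a system in $\mathcal S(R,\sigma)$ on which the stated bound holds with probability at least $1/2$.*

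*(a) For any admissible policy, $|\widehat G-G_\star|\ge c\sqrt T\,\sigma^{1/p}R^{1-1/p}/\sqrt N$.*

*(b) For white inputs and $p\ge2$, $|\widehat G-G_\star|\ge cR/N^{p/(2p-2)}$.*

*(c) For white inputs, $p=1$, $N\ge3$ and $N^2\le R/\sigma\le e^N$, $|\widehat G-G_\star|\ge c\sigma\sqrt{\Lambda/N}$.*

With a single input, therefore, every impulse response of subexponential growth can be learned, and the logarithmic dependence on $R$ is necessary.

### 2.1 Learning without decay

Fix $T$, and for $\beta\ge0$ let $\mathcal S_\beta$ be the class of systems with $|g_t|\le(1+t)^\beta$ and $\sum_t|h_t|^2\le1$. We use a tilde to hide powers of $\log N$.

**Corollary 2.3 (Bounded Impulse Responses).** *The minimax error over $\mathcal S_0$ is $\widetilde\Theta(N^{-1/(2p)})$, both for white inputs and for the best admissible policy.*

This clarifies the role of the stability gap when the order is unrestricted. Consider systems with $|g_t|\le\rho^t$ and unit noise. Up to logarithms, accuracy $\epsilon$ is achievable with $\epsilon^{-2p}$ samples for every $\rho\le1$, and it requires at least $\min\{\epsilon^{-2p},(1-\rho)^{-1}\}$ samples. The latter holds because $\rho^t\ge1/2$ for $t\le1/(2(1-\rho))$. Dependence on the gap can thus always be removed, at a cost exponential in the number of inputs.

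**Theorem 2.4 (Growth Threshold).** *Let the inputs be white.*

*(a) If $p=1$, then every class $\mathcal S_\beta$ can be learned at rate $\widetilde O(N^{-1/2})$.*

*(b) If $p\ge2$ and $\beta<a$, then $\mathcal S_\beta$ can be learned at rate $\widetilde O(N^{-(1-1/p)(a-\beta)})$.*

*(c) If $p\ge2$ and $\beta>a$, then there is $c_{\beta,p}>0$ such that, for every $N\ge2$, every estimator errs by at least $c_{\beta,p}$ with probability at least $1/2$ on some noiseless system in $\mathcal S_\beta$.*

Parts (a) and (b), and the upper bound in Corollary 2.3, follow from Theorem 2.1 with $R=N^{\beta+1/2}$ and $\sigma=1$.

### 2.2 Learning without prediction

Prefiltering reduces variance by predicting the output. The rates above hold even when prediction can reduce the variance by only a logarithmic factor.

**Proposition 2.5.** *Let the inputs be white, let $g\sim\mathcal N(0,\frac{R^2}{10Np}I)$, and let the sensor noise be i.i.d. $\mathcal N(0,\sigma^2)$. Suppose that $N\ge C\Lambda$ and, if $p\ge2$, that $R/\sigma\le N^{p/(2p-2)}$. With probability at least $1-\delta$,*

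$$\operatorname{Var}(y_{N-1}\mid u_0,\dots,u_{N-1},y_0,\dots,y_{N-2})\ge cR^2/\Lambda^C .$$

**Scope.** We use the assumptions that the system starts at rest and that the noise is stochastic. If process noise excites a marginally stable mode, then $\sigma$ grows with $N$. In that case, and under adversarial noise, the prefiltering guarantees for low-order systems are not implied by ours. We have not optimized the powers of $T$ and $\Lambda$, and we leave the case $\beta=a$ open.

## 3 Two Inequalities for Random Convolutions

Extend the inputs to an infinite white sequence, and write $u(z)=\sum_{t\ge0}u_tz^t$ for $|z|<1$. Identify an impulse response $f$ with the row polynomial $f(z)=\sum_tf_tz^t$. Its output is then the product $fu$.

For $k>1$, put $r_k=1-1/k$. Let $\int_k$ denote the uniform average over the circle $|z|=r_k$, and let $\|f\|_k=\int_k|f(z)|$. This circle gives weight to roughly the first $k$ time steps.

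Two systems are hard to distinguish when their difference $f$ produces little output. Our main inequality says that the leading coefficients of such an $f$ must be much smaller than $f$ itself.

**Theorem 3.1.** *Let $CT^{10}\le K\le M$. With probability at least $1-\delta$, the following holds for all row polynomials $f$ and all $j<T$:*

$$|f_j|\lesssim\begin{cases}M^{-1/2}\|fu\|_M,&p=1,\\[2pt] (\log M)^C\Big((K/M)^a\|f\|_M+K^{-1/2}\|fu\|_M\Big),&p\ge2.\end{cases}$$

**Proof Sketch.** A dimension count suggests the exponent. After $t$ noiseless observations, $(p-1)t$ directions remain undetermined. If the next observation removed a random direction, the variance of $g_0$ would shrink by a factor of about $1-\frac1{(p-1)t}$. The product of these factors up to time $L$ has order $L^{-2a}$.

Appendix A makes this count rigorous using a recursion with independent random rotations. Appendix B transports the result from the origin to other points of the disk. It then uses subharmonicity to pass from radius $r_K$ to radius $r_M$ in $O(\log\log M)$ steps, each of which loses a constant factor.

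The second inequality will bound $\|f\|_M$ by about $R/\sqrt M$, in place of the trivial bound $R$.

**Proposition 3.2.** *Let $3\le M\le N$. Let $X(z)\in\mathbb C^{p\times Np}$ be deterministic and continuous on $|z|=r_M$, with $\|X(z)\|_F\le1$. With probability at least $1-\delta$, every $x\in\mathbb C^{Np}$ satisfies*

$$\int_M|Xx|^2\le\frac4M\int_M|u^\top Xx|^2+\frac{C\log^2N}{M}|x|^2 .$$

## 4 Proof of the Upper Bound

We first bound the risk for each fixed regularizer, and then pass to the worst case.

**Proposition 4.1.** *In the setting of Theorem 2.1, every fixed $\theta\in\mathcal C$ satisfies $\mathbb P[\mathsf B(\theta)>\varepsilon^2]\le\delta/2$.*

*Proof.* **Step 1: Duality.** Write $\mathcal V(\Xi)=\mathbf{HH}^\top$, where $\mathbf H=[\Xi^{1/2}\mid Z\Xi^{1/2}\mid\cdots\mid Z^{N-1}\Xi^{1/2}]$. Minimizing over each row of $\mathbf A$ separately expresses $\mathsf B(\theta)$ as the sum, over the first $Tp$ coordinate vectors $e$, of

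$$\min_v\ |\Gamma^{1/2}(\mathbf U^\top v-e)|^2+|\mathbf H^\top v|^2 .$$

This is the squared distance from $(\Gamma^{1/2}e,0)$ to the subspace $\{(\Gamma^{1/2}\mathbf U^\top v,-\mathbf H^\top v)\}$. Passing to the orthogonal complement shows that it equals

$$\max\big\{\langle e,f\rangle^2:\ f=\Gamma^{1/2}x,\ \ \mathbf Uf=\mathbf Hd,\ \ |x|^2+|d|^2\le1\big\}. \tag{4.1}$$

We bound $|f_j|$ for all $j<T$ and all feasible $(x,d)$ simultaneously.

**Step 2: The output of $f$ is small.** Set $M=N/(4\Lambda)$. Let $\mathcal G(z)$ be the polynomial whose coefficients are the $p\times Np$ block rows of $\Gamma^{1/2}$. Let $\mathcal H(z)$ have the rows of $\Xi^{1/2}$ as its coefficients, and let $d(z)$ have the $N$ blocks of $d$. Then

$$f(z)^\top=\mathcal G(z)x,\qquad \int_M\|\mathcal G\|_F^2\le R^2,\qquad\int_M|\mathcal H|^2\le2\sigma^2,\qquad\int_M|d|^2\le1 .$$

The constraint in (4.1) says that the first $N$ coefficients of $fu-\mathcal Hd$ vanish. Applying Cauchy–Schwarz to the remaining coefficients gives, on $|z|=r_M$,

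$$|fu-\mathcal Hd|\le2R\sum_{t\ge N}r_M^t\Big(1+\big(\textstyle\sum_{s\le t}|u_s|^2\big)^{1/2}\Big).$$

The right side does not depend on $(x,d)$. Its expectation is at most $CRN^2e^{-4\Lambda}\le C\sigma/N^2$, so it is at most $\sigma$ with probability $1-\delta/6$. On this event, $\|fu\|_M\le3\sigma$.

**Step 3: The response $f$ is small.** Let $W=(\|\mathcal G\|_F^2+|\mathcal H|^2+R^2)^{1/2}$. Then $\int_MW^2\le5R^2$, and Step 2 gives $|fu|/W\le|d(z)|+1$. Apply Proposition 3.2 to $X=\mathcal G/W$, with failure probability $\delta/6$. It yields $\int_M|f|^2/W^2\lesssim\log^2N/M$. By Cauchy–Schwarz,

$$\|f\|_M\lesssim R\log N/\sqrt M .$$

**Step 4: Choosing $K$.** Apply Theorem 3.1 with failure probability $\delta/6$. For $p=1$, it gives $|f_j|\lesssim\sigma/\sqrt M$. For $p\ge2$, take $K=\max\{CT^{10},M(\sigma/R)^{2-2/p}\}$, which is at most $M$. Since $a\le1/2$,

$$|f_j|\lesssim\Lambda^C\left(\frac{(K/M)^aR}{\sqrt M}+\frac\sigma{\sqrt K}\right)\lesssim\Lambda^C\left(\frac{\sigma^{1/p}R^{1-1/p}}{\sqrt M}+\frac{T^5R}{M^{p/(2p-2)}}\right).$$

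Summing (4.1) over the $Tp$ coordinates completes the proof. ∎

*Proof of Theorem 2.1.* Fix a system, and let $\theta=(gg^\top,\ hh^\top+\sigma^2e_0e_0^\top)\in\mathcal C$. Conditionally on the inputs, the mean squared error of $\widehat G$ is at most $\mathsf R:=\mathsf{Risk}(\mathbf A_{\theta_\star},\theta)$.

The function $\mathsf B$ is a minimum of linear functions, so it is concave. It is smooth on $\mathcal C$ because $\mathcal V(\Xi)\succeq\sigma^2I$. Its derivative at $\theta_\star$ in the direction $\theta-\theta_\star$ is $\mathsf R-\mathsf B_\star$, where $\mathsf B_\star=\mathsf B(\theta_\star)$.

The integrand in (1.2) is bounded and concave, so monotone convergence allows differentiation under the expectation. Optimality of $\theta_\star$ gives

$$\mathbb E\,\frac{\varepsilon^2\,\mathsf R}{(\mathsf B_\star+\varepsilon^2)^2}\le\mathbb E\,\frac{\varepsilon^2\,\mathsf B_\star}{(\mathsf B_\star+\varepsilon^2)^2}\le\frac14. \tag{4.2}$$

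Hence $\mathbb E[\mathsf R\,\mathbb 1\{\mathsf B_\star\le\varepsilon^2\}]\le\varepsilon^2$. Proposition 4.1 and Markov's inequality show that $|\widehat G-G_\star|\le\varepsilon\sqrt{2/\delta}$ with probability at least $1-\delta$. ∎

An exact maximizer is unnecessary, since (4.2) need only hold up to an additive constant. After scaling to $\sigma=1$, the first two derivatives of the objective are bounded by a polynomial in $N$ and $R$, and its gradient can be estimated by simulating inputs. A stochastic first-order method therefore finds an adequate $\theta_\star$ in time polynomial in $N$ and $R/\sigma$.

## 5 Related Work

The closest work is Simchowitz et al. (2019), whose estimation target and input design we adopt. Their oracle inequality applies to any system, but it improves on $R/\sqrt N$ only when a short filter predicts the outputs. Bakshi et al. (2023) remove its exponential constants for well-conditioned systems, with bounds polynomial in the order. Liang and Recht (2023) study an unrestricted impulse response with one binary input and oblivious noise. The variance of their moment estimator grows with the energy of the response.

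For stable systems, Oymak and Ozay (2018) analyze least squares on a single trajectory. Lee (2020) obtains logarithmic dependence on the memory length for low-order systems, once the trajectory is longer than the memory. Goldenshluger (1998) and Sarkar et al. (2019) allow unknown or infinite order under decay or $\mathcal H_\infty$ bounds. Al-Tawaha et al. (2026) treat unstable systems in closed loop, with a horizon that grows as poles approach the unit circle. Recent work on online prediction covers marginal stability under conditions on the spectrum or partial knowledge of the model (Marsden and Hazan, 2026; Pai and Zheng, 2026). Proposition 2.5 shows that accurate prediction is impossible in our generality.

Several of our tools are classical. Quadratic regularization of impulse responses is standard (Pillonetto et al., 2014), and the duality in Section 4 follows the theory of minimax linear estimation (Donoho, 1994). Appendix A uses the generalized Schur algorithm (Kailath and Sayed, 1995), analyzed through Gaussian invariance as in Dumitriu and Edelman (2002). It also uses Hörmander's (1967) construction of Bézout identities. Appendix B adapts the conformal invariance of Gaussian power series (Peres and Virág, 2005) to real coefficients. Proposition 3.2 is related to the isometry bounds for random convolutions of Krahmer et al. (2014). The determinant bound in Appendix D is a finite analogue of a formula of Wiener and Masani (1957).

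## A Impulse Responses with Zero Output

In this appendix, $p\ge2$, $L\ge2$, and $U(\zeta)=\sum_{j<L}\mathbf c_j\zeta^j$. The $\mathbf c_j$ are i.i.d. standard Gaussian vectors, either in $\mathbb R^p$ or in $\mathbb C^p$. Call a row polynomial $f$ *silent* if $fU\equiv0\pmod{\zeta^L}$.

**Lemma A.1.** *There is a $p\times p$ matrix polynomial $\Theta=\sum_{j<L}\Theta_j\zeta^j$, determined by $U$ and satisfying $\|\Theta_0\|\le1$, with the following properties.*

*(a) Every row of $\Theta$ is silent, and every silent $f$ satisfies $|f_0|\le\|\Theta_0\|(\sum_j|f_j|^2)^{1/2}$.*

*(b) For every integer $t\ge1$, $\mathbb E\sum_{j<t}\|\Theta_j\|_F^2\lesssim(t/L)^{2a}$.*

*(c) With probability at least $9/10$, $\|\Theta_0\|\ge cL^{-a}$.*

*Proof.* **Construction.** Let $\nu_0=|\mathbf c_0|$. Choose a unitary $Q_0$, depending only on $\mathbf c_0$, with $Q_0\mathbf c_0=\nu_0e_p$, and put $U^{(0)}=Q_0U$. We maintain the following property: $U^{(k)}$ is defined modulo $\zeta^{L-k}$, its constant term is $\nu_ke_p$, and its other coefficients are i.i.d. standard Gaussian, independent of everything revealed so far.

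For $1\le k<L$, write $U^{(k-1)}=\binom{\zeta V}{S}$, where $S$ is scalar, and reveal $\xi_k=V(0)$. Set

$$\nu_k^2=\nu_{k-1}^2+|\xi_k|^2,\qquad s_k=\frac{|\xi_k|}{\nu_k},\qquad\kappa_k=\frac{\nu_{k-1}}{\nu_k},\qquad\omega_k=\frac{\xi_k}{|\xi_k|},$$

$$Q_k=\begin{pmatrix}I-(1-\kappa_k)\omega_k\omega_k^*&-s_k\omega_k\\ s_k\omega_k^*&\kappa_k\end{pmatrix},\qquad U^{(k)}=Q_k\binom VS\bmod\zeta^{L-k}.$$

The matrix $Q_k$ is unitary and maps $(\xi_k,\nu_{k-1})$ to $\nu_ke_p$. Unitary invariance of the unrevealed coefficients preserves the stated property.

The variables $\nu_0^2,|\xi_1|^2,|\xi_2|^2,\dots$ are independent Gamma variables with a common scale. Hence the ratios $s_k^2$ are independent Beta variables, with

$$\mathbb Es_k^2=(p-1)q_k,\qquad q_k=\frac1{p+k(p-1)}.$$

The directions $\omega_k$ are uniform, and independent of each other and of these ratios. Thus $Q_1,\dots,Q_{L-1}$ are independent. With $D=\operatorname{diag}(I_{p-1},\zeta)$ and $\Pi=\operatorname{diag}(I_{p-1},0)$, define

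$$\Theta=\Pi\,(Q_{L-1}D)\cdots(Q_1D)\,Q_0 .$$

**Part (a).** By construction, $Q_kDU^{(k-1)}\equiv\zeta U^{(k)}\pmod{\zeta^{L-k+1}}$. So a row $f^{(k)}$ annihilates $U^{(k)}$ modulo $\zeta^{L-k}$ exactly when $f^{(k)}Q_kD$ annihilates $U^{(k-1)}$ modulo $\zeta^{L-k+1}$. Since $\Pi U^{(L-1)}(0)=0$, the rows of $\Theta$ are silent.

Conversely, the last entry of any annihilator of $U^{(k-1)}$ vanishes at zero. That annihilator therefore equals $f^{(k)}Q_kD$ for a polynomial $f^{(k)}$ with the same coefficient norm. Starting from $fQ_0^*$ and iterating gives $f_0=f^{(L-1)}(0)\Theta_0$, which proves the bound.

**Part (b).** We may assume that $t\ge2$. Let $A_k$ and $B_k$ be the expected squared coefficient norms of the first $p-1$ columns and of the last column of $\Pi(Q_{L-1}D)\cdots(Q_{k+1}D)$, where degree $j$ receives weight $(1-1/t)^j$. Thus $A_{L-1}=p-1$ and $B_{L-1}=0$.

For a fixed row $(x,x')$ with $x'$ scalar, the last entry of $(x,x')Q_k$ has second moment $q_k|x|^2+(1-(p-1)q_k)|x'|^2$. Independence and unitarity give

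$$A_{k-1}=(1-q_k)A_k+(p-1)q_kB_k,$$
$$B_{k-1}=(1-1/t)\big[q_kA_k+(1-(p-1)q_k)B_k\big].$$

In particular, $A_{k-1}+B_{k-1}\le A_k+B_k$, which settles the case $4t\ge L-1$. For $k>4t$, we have $(p-1)q_k\le1/k$ and

$$\frac1k+\frac{4t-4}{k-1}\le\frac{4t}k\Big(1-\frac1k\Big).$$

It follows that the potential $V_k=A_k+\frac{4t}kB_k$ satisfies

$$V_{k-1}\le\Big(1-q_k+\frac{4t}{k(k-1)}\Big)V_k .$$

Over $4t<k<L$, the $q_k$ sum to at least $2a\log(L/t)-C$, and the terms $4t/(k(k-1))$ sum to at most one. Hence $A_0+B_0\le V_{4t}\lesssim(t/L)^{2a}$. The weights are at least $1/e$ for $j<t$, so (b) follows.

**Part (c).** The upper left $(p-1)\times(p-1)$ block of $\Theta_0Q_0^*$ has determinant $\prod_k\kappa_k=\nu_0/\nu_{L-1}$. Thus $\|\Theta_0\|\ge(\nu_0/\nu_{L-1})^{2a}$. With probability at least $9/10$, we have $\nu_0\ge c$ and $\nu_{L-1}\le C\sqrt L$. ∎

The next lemma lets us correct a nearly silent function to a silent one.

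**Lemma A.2.** *In the complex case, there is a constant integer $L_0\ge2$ such that, for $L\ge L_0$, the event*

$$\mathcal E_L=\Big\{\max_j|\mathbf c_j|\le L,\quad\min_{|\zeta|\le1}|U(\zeta)|\ge L^{-4}\Big\}$$

*has probability at least $1-1/L$. On $\mathcal E_L$, there is an analytic row $\alpha$ on the unit disk with $\alpha U=1$ and $|\alpha|\le L^{18}$.*

*Proof.* The first condition fails with probability $O(L^{-2})$. When it holds, $|U|\le L^2$ and $|U'|\le L^3$ on the closed disk. At a fixed point, $U$ has at least two independent complex Gaussian coordinates of variance at least one. Hence $\mathbb P[|U(\zeta)|\le2L^{-4}]\le16L^{-16}$. A union bound over an $L^{-7}$-net, which has $O(L^{14})$ points, proves the probability estimate.

Write $U_i$ for the coordinates of $U$, and put $\phi_i=\overline{U_i}/|U|^2$. On $\mathcal E_L$, we have $|\phi|\le L^4$ and $|\bar\partial\phi|\lesssim L^{11}$. The Cauchy transforms

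$$\chi_{ij}(\zeta)=\frac1\pi\int_{|v|<1}\frac{\phi_i(v)\,\bar\partial\phi_j(v)}{\zeta-v}\,d\mathrm{Area}(v)$$

satisfy $\bar\partial\chi_{ij}=\phi_i\bar\partial\phi_j$ and $|\chi_{ij}|\lesssim L^{15}$. Set $\alpha_i=\phi_i+\sum_j(\chi_{ij}-\chi_{ji})U_j$. Antisymmetry gives $\alpha U=1$. The identities $\sum_jU_j\phi_j=1$ and $\sum_jU_j\bar\partial\phi_j=0$ give $\bar\partial\alpha=0$. Finally, $|\alpha|\lesssim L^{17}$. ∎

## B Proof of Theorem 3.1

Let $\mathcal P_k[\psi]$ denote the Poisson integral of $\psi$ over the circle $|z|=r_k$. We use two standard facts. A subharmonic $\psi$ satisfies $\psi\le\mathcal P_k[\psi]$ inside that circle, and $\mathcal P_k\mathcal P_{k'}=\mathcal P_{k'}$ there whenever $k<k'$.

### B.1 Local coordinates

For $|w|<1$, define

$$\varphi_w(\zeta)=\frac{w+\zeta}{1+\bar w\zeta},\qquad U_w(\zeta)=\frac{\sqrt{1-|w|^2}}{1+\bar w\zeta}\,u(\varphi_w(\zeta))=\sum_{j\ge0}\mathbf c_j(w)\zeta^j .$$

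Away from the real axis, the first few coefficients behave like i.i.d. standard complex Gaussian vectors. At distant points they are also nearly independent, which gives the following averaging bound.

**Lemma B.1.** *Let $k\ge4T$ and $1\le L\le k^{1/40}$. Let $F\ge0$ be measurable on $(\mathbb C^p)^L$, with mean $\mu$ under the standard complex Gaussian law. For $|w|=r_k$, put $\ell(w)=F(\mathbf c_0(w),\dots,\mathbf c_{L-1}(w))$. Suppose that the fourth moments of $F$ under that law, and of each $\ell(w)$, are $O(\log^4k)$. Then, with probability $1-O(Tk^{-1/10})$,*

$$\sup_{|z|=r_{2T}}\mathcal P_k[\ell](z)\lesssim1+\mu .$$

*Proof.* The map $u\mapsto U_w$ is unitary on the Hardy space $H^2$. Its inverse sends $\zeta^j$ to

$$\psi_{w,j}(z)=\frac{\sqrt{1-|w|^2}}{1-\bar wz}\Big(\frac{z-w}{1-\bar wz}\Big)^j .$$

Hence $\mathbf c_j(w)$ is the pairing of the coefficient sequences of $u$ and $\psi_{w,j}$, and the latter decays geometrically. The $p$ coordinates are independent. Within each coordinate, $\mathbf c_j(w)$ and $\mathbf c_l(w')$ have Hermitian covariance $\langle\psi_{w',l},\psi_{w,j}\rangle$, which equals $\mathbb 1\{j=l\}$ when $w=w'$.

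On the unit circle, $|\psi_{w,j}|^2$ is the Poisson kernel at $w$. If $|w|=|w'|=r_k$, its mass on the half circle nearer to $w'$ is $O(1/(k|w-w'|))$. Cauchy–Schwarz on each half gives

$$|\langle\psi_{w',l},\psi_{w,j}\rangle|\lesssim(k|w-w'|)^{-1/2}.$$

Because $\overline{\mathbf c_j(w)}=\mathbf c_j(\bar w)$, this also bounds the covariances taken without conjugation.

Call a pair $(w,w')$ *separated* if $w,\bar w,w',\bar w'$ are pairwise at distance at least $k^{-1/2}$. For such a pair, consider the real and imaginary parts of the first $L$ coefficients at both points. Their covariance differs from that of independent standard complex Gaussians by $O(Lk^{-1/4})=O(k^{-9/40})$ in Frobenius norm. By Pinsker's inequality, the total variation distance has the same bound. Cauchy–Schwarz and the fourth-moment hypothesis then give

$$\big|\mathbb E(\ell(w)-\mu)(\ell(w')-\mu)\big|\lesssim k^{-9/80}\log^2k\lesssim k^{-1/10}.$$

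Divide the circle into $T$ equal arcs. In each arc, the fraction of pairs that are not separated is $O(Tk^{-1/2})$. We may assume that $T\le k^{1/10}$, since otherwise the claim is vacuous. The average of $\ell-\mu$ over an arc therefore has second moment $O(k^{-1/10})$. With probability $1-O(Tk^{-1/10})$, all $T$ arc averages of $\ell$ are at most $1+\mu$.

Finally, $r_{2T}/r_k\le1-1/(4T)$. So the Poisson kernel at any $z$ with $|z|=r_{2T}$ varies by a bounded factor on each arc, and the claim follows. ∎

### B.2 Passing from one circle to the next

Let $p\ge2$, and let $f$ be a nonzero row polynomial. Define

$$b_k=K^{-1/2}(k/K)^a,\qquad\Psi_k=|f|+b_k|fu| .$$

The function $\log\Psi_k$ is subharmonic, because $\Psi_k$ is a sum of norms of analytic functions. Using the objects of Appendix A, define a function of $L$ coefficient vectors by

$$F_L=\begin{cases}\log(1+L^a\|\Theta_0\|)&\text{on }\mathcal E_L,\\ a\log L&\text{otherwise.}\end{cases}$$

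We have $0\le F_L\le\log(1+L^a)$. By Lemmas A.1(b) and A.2, its complex Gaussian mean is bounded by a constant.

**Lemma B.2.** *Let $L_0\le L\le(k/K)^{1/40}$ and $k'=2Lk$. For $|w|=r_k$, let $\ell(w)$ be $F_L$ evaluated at the first $L$ coefficients of $U_w$. Then*

$$\log\Psi_k(w)\le\mathcal P_{k'}[\log\Psi_{k'}](w)-a\log L+\ell(w)+\log6 .$$

*Proof.* If those coefficients lie outside $\mathcal E_L$, the claim follows from subharmonicity and $\Psi_k\le\Psi_{k'}$. Assume that they lie in $\mathcal E_L$, and take $\alpha$ from Lemma A.2.

The map $\varphi_w$ sends the disk $|\zeta|\le r_L$ into the disk $|z|<r_{k'}$. Let $O$ be the outer function on $|\zeta|<r_L$ with boundary modulus $\Psi_{k'}\circ\varphi_w$. That is, $O$ is analytic and zero-free, and $\log|O|$ is the Poisson integral of $\log\Psi_{k'}\circ\varphi_w$. Subharmonicity gives

$$\Psi_{k'}\circ\varphi_w\le|O|,\qquad\log|O(0)|\le\mathcal P_{k'}[\log\Psi_{k'}](w). \tag{B.1}$$

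Put $\eta=(f\circ\varphi_w)/O$. On $|\zeta|<r_L$, we have $|\eta|\le1$ and

$$|\eta U_w|\le\frac{\sqrt2\,L}{\sqrt k\,b_{k'}}\le\sqrt2\,L^{1-a}\sqrt{K/k}\le\sqrt2\,L^{-19-a}.$$

Hence the correction $(\eta U_w)\alpha$ is bounded by $L^{-a}$.

The function $\eta-(\eta U_w)\alpha$ is bounded by $2$. Since $\alpha U_w\equiv1\pmod{\zeta^L}$, its Taylor polynomial of degree less than $L$ is silent for $U_w$. By Parseval's identity, that polynomial has coefficient norm at most $2r_L^{-(L-1)}\le6$. Lemma A.1(a) gives

$$|\eta(0)|\le6\|\Theta_0\|+L^{-a}.$$

Also, (B.1) gives $b_k|f(w)u(w)|\le(b_k/b_{k'})|O(0)|\le L^{-a}|O(0)|$. Together these bounds yield

$$\Psi_k(w)\le6L^{-a}\big(1+L^a\|\Theta_0\|\big)|O(0)| .$$

Take logarithms and apply (B.1). ∎

### B.3 Iteration

Let $p\ge2$ and $k_0=L_0^{40}K$. If $M\le2L_0k_0$, the theorem follows from Cauchy's estimate $|f_j|\le2\|f\|_M$. Otherwise, define

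$$L_i=\Big\lfloor\min\Big\{(k_i/K)^{1/40},\ \frac M{2k_i}\Big\}\Big\rfloor,\qquad k_{i+1}=2L_ik_i,$$

and stop at the first index $I$ with $L_I<L_0$. Then $M/(2L_0)<k_I\le M$. Every step except possibly the last satisfies $k_{i+1}/K\ge(k_i/K)^{41/40}$, so $I\lesssim\log\log M$.

Apply Lemma B.1 to $F_{L_i}$ on the circle of radius $r_{k_i}$, for each $i<I$. The failure probabilities sum to $O(TK^{-1/10})\le\delta$, and the resulting event does not depend on $f$. On this event, repeated use of Lemma B.2 gives, for $|z|=r_{2T}$,

$$\begin{aligned}\log|f(z)|&\le\mathcal P_{k_0}[\log\Psi_{k_0}](z)\\&\le\mathcal P_{k_I}[\log\Psi_{k_I}](z)-a\sum_{i<I}\log L_i+CI\\&\le\mathcal P_M[\log\Psi_M](z)-a\log(M/K)+C\log\log M .\end{aligned}$$

By Jensen's inequality, $|f(z)|\le(\log M)^C(K/M)^a\,\mathcal P_M[\Psi_M](z)$. Average over $|z|=r_{2T}$, and use $|f_j|\le2\|f\|_{2T}$ for $j<T$. This proves the case $p\ge2$.

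For $p=1$, note that $\mathbf c_0(w)=\sqrt{1-|w|^2}\,u(w)$. On $|w|=r_M$, we therefore have

$$\log|f|\le\log|fu|+\tfrac12\log(2/M)+\ell,\qquad\ell=\max\{0,-\log|\mathbf c_0|\}.$$

Either the real or the imaginary part of $\mathbf c_0(w)$ has variance at least $1/2$, so $\ell(w)$ has bounded fourth moment. Apply Lemma B.1 with $k=M$ and $L=1$, take Poisson integrals, and conclude as above. ∎

## C Proof of Proposition 3.2

For $\tau>0$, let $S=\int_MX^*X$ and $B=X(S+\tau I)^{-1/2}$. Then $\int_MB^*B\preceq I$ and $\|B(z)\|_F^2\le1/\tau$. Define the real-bilinear map

$$Y(u,u')=(1-r_M^2)\int_MB^*\,\overline{u(z)}\,u'(z)^\top B .$$

Its diagonal has mean $\mathbb EY(u,u)=\int_MB^*B$.

Let $u'$ be an independent copy of $u$, and put $u^\pm=(u\pm u')/\sqrt2$. These are again independent copies, and $Y(u,u)-Y(u',u')=Y(u^+,u^-)+Y(u^-,u^+)$. By Jensen's inequality,

$$\mathbb E\|Y(u,u)-\mathbb EY(u,u)\|\le2\,\mathbb E\|Y(u,u')\| .$$

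Given $u$, we have $Y(u,u')=\sum_{t,i}u'_{t,i}Y_{t,i}$, where

$$Y_{t,i}=(1-r_M^2)\int_Mz^t\Phi_i,\qquad\Phi_i=B^*\bar u\,e_i^\top B .$$

Both $\sum_i\Phi_i\Phi_i^*$ and $\sum_i\Phi_i^*\Phi_i$ are pointwise at most $\tau^{-1}|u|^2B^*B$. Bessel's inequality gives

$$v:=\max\Big\{\Big\|\sum Y_{t,i}Y_{t,i}^*\Big\|,\ \Big\|\sum Y_{t,i}^*Y_{t,i}\Big\|\Big\}\le\frac4{M^2\tau}\sup_{|z|=r_M}|u(z)|^2 .$$

A series of $n\times n$ matrices with independent standard Gaussian coefficients and this variance parameter has expected norm at most $\sqrt{2v\log(2n)}$ (Tropp, 2015, Theorem 4.1.1).

By subharmonicity, $\sup_{|z|=r_M}|u|^q\le CM\int_{2M}|u|^q$. Taking $q=\log M$ shows that $\mathbb E\sup_{|z|=r_M}|u|\lesssim\sqrt{M\log M}$. Consequently,

$$\mathbb E\|Y(u,u)-\mathbb EY(u,u)\|\lesssim\frac{\log N}{\sqrt{M\tau}} .$$

For $\tau=C\log^2N/M$, the deviation is at most $1/2$ with probability $1-\delta$. Testing it on $(S+\tau I)^{1/2}x$ gives

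$$\frac2M\int_M|u^\top Xx|^2\ge\tfrac12x^*Sx-\tfrac\tau2|x|^2,$$

which is the claim. ∎

## D Lower Bounds

### D.1 The posterior determinant

Let $g\sim\mathcal N(0,\gamma^2I)$, let the sensor noise be i.i.d. $\mathcal N(0,\sigma^2)$, and put $\lambda=\sigma^2/\gamma^2$. An input policy contributes factors to the likelihood that do not depend on $g$. Under any policy, therefore, the posterior of $g$ is Gaussian with covariance $\sigma^2(\lambda I+\mathbf U^\top\mathbf U)^{-1}$. The posterior covariance of $G_\star$ is $\sigma^2J_T^{-1}$, where $J_T$ is the Schur complement defined by

$$x^\top J_Tx=\min\{\lambda|f|^2+|\mathbf Uf|^2:\ f\in\mathbb R^{Np},\ \mathsf Pf=x\}. \tag{D.1}$$

Let $\mathbf U_n$ be the design matrix for the first $n$ samples, and let $\Delta_n=\det(\lambda I_n+\mathbf U_n\mathbf U_n^\top)$. Then $\det(\lambda I+\mathbf U_n^\top\mathbf U_n)=\lambda^{(p-1)n}\Delta_n$. Deleting the first $Tp$ columns of $\mathbf U$ leaves $T$ zero rows above a copy of $\mathbf U_{N-T}$. Hence

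$$\det J_T=\lambda^{(p-1)T}\frac{\Delta_N}{\Delta_{N-T}}\le\lambda^{(p-1)T}\Big(\lambda+\sum_{t<N}|u_t|^2\Big)^T. \tag{D.2}$$

The last step is the Hadamard–Fischer inequality, since $\mathbf U_{N-T}\mathbf U_{N-T}^\top$ is a leading block of $\mathbf{UU}^\top$.

A Gaussian on $\mathbb R^n$ with covariance $\Sigma$ gives any ball of radius $s$ mass at most $\big(es^2/(n(\det\Sigma)^{1/n})\big)^{n/2}$. So for any estimator, with posterior probability at least $9/10$,

$$|\widehat G-G_\star|^2\ge cT\sigma^2\lambda^{-(1-1/p)}\Big(\lambda+\sum_{t<N}|u_t|^2\Big)^{-1/p}. \tag{D.3}$$

### D.2 Proof of Theorem 2.2 and Corollary 2.3

Take $\gamma^2=R^2/(10Np)$, so that $\lambda\le10Np$. By Markov's inequality, each of the events $|g|\le R$ and $\sum_t|u_t|^2\le10Np$ has probability at least $9/10$. In each part, we show that with probability greater than $1/2$ the system lies in the class and the error is large. Some fixed system in the class then satisfies the claim.

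**Part (a)** follows by substitution in (D.3).

**Part (b).** By (D.1), $J_1\succeq u_0u_0^\top$. With (D.2), this gives $\lambda_{\min}(J_1)^{p-1}|u_0|^2\le20Np\,\lambda^{p-1}$. We have $|u_0|\ge c$ with probability at least $9/10$. In that case, some direction of $g_0$ has posterior variance at least $c\gamma^2N^{-1/(p-1)}$, which proves the claim.

**Part (c).** Let $n=2N/\log(R/\sigma)\in[2,N]$ and $r=e^{-1/n}$. Here $u(z)$ denotes the polynomial formed from the first $N$ inputs. Let $b$ be the Blaschke product on its zeros in $|z|\le r$, and put $f=u_0b/(b(0)u)$. Then $f$ is analytic on $|z|\le r$, has real coefficients, and satisfies $f_0=1$. On the unit circle, $fu$ has constant modulus $m=|u_0/b(0)|$.

Let $\mathcal M(s)$ be the geometric mean of $|u|$ on $|z|=s$, and let $q$ be the degree of $b$. Jensen's formula gives $\mathcal M(r)=mr^q$ and $\mathcal M(\sqrt r)\ge mr^{q/2}$. Thus $m\le\mathcal M(\sqrt r)^2/\mathcal M(r)$. Comparing geometric and arithmetic means gives $\mathbb E\mathcal M(\sqrt r)^2\lesssim n$ and $\mathbb E\mathcal M(r)^{-1/2}\lesssim n^{-1/4}$.

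Next, use $|u|^{-1}\le|\operatorname{Re}u|^{-1/2}|\operatorname{Im}u|^{-1/2}$, and integrate first over $u_0$ and then over $u_1$. This gives $\mathbb E|u(z)|^{-1}\lesssim|\operatorname{Im}z|^{-1/2}$. So with probability at least $9/10$, we have $m\lesssim\sqrt n$, and the average of $1/|u|$ on $|z|=r$ is $O(1)$.

Cauchy's estimate now gives $|f_j|^2\lesssim m^2r^{-2N}=m^2R/\sigma$ for $j<N$. Substituting the first $N$ coefficients of $f$ in (D.1) yields

$$J_1\lesssim m^2(1+N^2\sigma/R)\lesssim n .$$

The posterior variance of $g_0$ is therefore at least $c\sigma^2\Lambda/N$. ∎

For the lower bound in Corollary 2.3, take $\sigma=1$ and $\gamma^2=1/(C\log N)$. Then $\max_t|g_t|\le1/2$ with probability at least $9/10$, and (D.3) gives error at least $cN^{-1/(2p)}/\sqrt{\log N}$. ∎

### D.3 Proof of Theorem 2.4(c)

Fix $a<\beta'<\beta$, and allow constants to depend on these exponents. Apply the real case of Lemma A.1 with $L=N$. Summing part (b) over dyadic values of $t$ gives

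$$\mathbb E\sum_j(1+j)^{-2\beta'}\|\Theta_j\|_F^2\lesssim N^{-2a}.$$

Let $x$ be a unit row with $|x\Theta_0|=\|\Theta_0\|$, and put $f=x\Theta/\|\Theta_0\|$. By parts (a) and (c) and Markov's inequality, with probability at least $4/5$,

$$\mathbf Uf=0,\qquad|f_0|=1,\qquad W:=\sum_j(1+j)^{-2\beta'}|f_j|^2\le C .$$

Draw the $g_j\sim\mathcal N(0,\gamma^2(1+j)^{2\beta'}I_p)$ independently. For a sufficiently small constant $\gamma$, Gaussian tail bounds show that the system lies in $\mathcal S_\beta$ with probability at least $9/10$.

Given the inputs, decompose $g=\chi f+g^\perp$, where $\chi\sim\mathcal N(0,\gamma^2/W)$ is independent of $g^\perp$. The noiseless output $y=\mathbf Ug^\perp$ carries no information about $\chi$. When $W\le C$, any estimator therefore misses $g_0$ by a constant with conditional probability at least $9/10$. This happens with the system in $\mathcal S_\beta$ with probability at least $\frac45\cdot\frac9{10}-\frac1{10}>\frac12$. ∎

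### D.4 Proof of Proposition 2.5

Apply Proposition 4.1 with $T=1$ to $\theta=(\gamma^2I,\sigma^2e_0e_0^\top)$, where $\gamma^2=R^2/(10Np)$. For this choice, $\mathsf B(\theta)=\sigma^2\operatorname{tr}J_1^{-1}$. The hypothesis on $R/\sigma$ makes the first term of $\varepsilon$ dominant. Hence, with probability at least $1-\delta$,

$$\det J_1\ge(\sigma/\varepsilon)^{2p}\ge c\Lambda^{-C}N^p(\sigma/R)^{2p-2}\ge c\Lambda^{-C}N\lambda^{p-1}.$$

Given the inputs, $y$ is Gaussian with covariance $\gamma^2(\lambda I+\mathbf{UU}^\top)$. The conditional variance of its last coordinate is $\gamma^2\Delta_N/\Delta_{N-1}$. By (D.2), this equals $\gamma^2\lambda^{1-p}\det J_1$, which is at least $cR^2/\Lambda^C$. ∎
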